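# The Resolvable Region of 3D Antenna Arrays When the Source Amplitudes Are Arbitrary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many sources an antenna array can resolve from one noiseless snapshot when the frequencies are random but the amplitudes are arbitrary and may depend on the frequencies. For a uniform array of $N$ antennas in $d\ge2$ dimensions, the answer is $(1+o(1))N/(d+2)$ as all sides grow. In three dimensions this is $N/5$, against a previous guarantee of $N/8$ and a conjectured $N/2$. Achievability follows from a result on arbitrary arrays: any $(d+2)K$ antenna pairs with a common displacement determine the components of $K$ frequencies along that displacement. For atomic $\ell_0$ minimization in dimension $d\ge3$, we raise the guarantee from $N/2^d$ to $2N/(3d+3)$, which is $N/6$ in three dimensions. We also give a linear guarantee for nondegenerate 3D arrays that need not repeat any displacement.

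**Index Terms.** Multidimensional angle of arrival, 3D antenna array, atomic norm, identifiability, single snapshot.

## I. Introduction

An antenna array observes a superposition of steering vectors, one per source or scatterer. Angle of arrival estimation recovers the multidimensional frequencies that label these vectors. The most basic limit on any estimator is the number of sources that the observation determines.

Sánchez-Fernández, Jamali, Llorca and Tulino [1] study this *resolvable region* for arbitrary subsets of a 3D grid. They draw the frequencies at random, and their recovery conditions place no distribution on the amplitudes. They conjecture that a uniform array of $N$ antennas resolves any number of sources below $N/2$.

Leaving the amplitudes free has a practical meaning. Path gains are determined by the same geometry as the angles, and a reconfigurable surface or a spoofer can choose them deliberately. This leads to our question:

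*For almost every set of frequencies, how many sources can be resolved for all amplitudes at once?*

Simulations with random amplitudes cannot answer it, because the harmful amplitudes may form a null set.

### A. Contributions

- **Arbitrary arrays.** If an antenna pattern occurs $(d+2)K$ times, at any positions, the snapshot determines the phases of all $K$ sources across that pattern (Theorem 1). No embedded uniform subarray is needed.
- **A sharp threshold.** Uniform arrays with $d\ge2$ resolve $(1+o(1))N/(d+2)$ sources, and no estimator resolves more (Theorem 2).
- **Atomic $\ell_0$ minimization.** On these arrays it asymptotically comes within a factor $3/2$ of the threshold in every dimension, and within $6/5$ for $d=3$ (Theorem 3).
- **Unstructured arrays.** A 3D array resolves linearly many sources unless it is concentrated on a proper lattice coset or a low-degree algebraic set (Theorem 4).

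### B. Related work

The distinction between all and almost all amplitudes goes back at least to Wax and Ziskind [2]. For uniform multidimensional arrays, the best amplitude-independent guarantee we know is about $N/2^d$, due to Jiang, Sidiropoulos and ten Berge [3]. The refinement in [4] has the same leading term. Larger regions are available for generic amplitudes, through tensor decompositions [5] and secant varieties [6], [7]. Those results allow an exceptional set of amplitudes for every frequency set, so they do not answer our question.

The closest work is that of Angelini and Chiantini [8]. They find the exact amplitude-independent range for ternary forms, which correspond to triangular planar arrays with complex frequencies. It is asymptotically $N/4$. Their proof uses Hilbert functions of planar point sets, and they note that much less is known about these in higher dimension. Eisenbud, Hartshorne and Schreyer [9] classify the cases in which two general point sets in projective 3-space are directly Gorenstein linked. The two-sided families used below are analogous to their bi-dominant correspondences.

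Our proofs borrow several classical ideas: shift invariance from ESPRIT [10], differentiation of tangent hyperplanes from the theory of contact loci [11], Cartan's prolongation inequality [12], and Harrison's argument on direct sums of cubic forms [13]. We prove the versions we need. The new step is to apply shift invariance to the second derivative of a family of ambiguities.

*Notation:* $\mathbb T=\mathbb R/\mathbb Z$, the unit vectors are $e_1,\dots,e_d$, and $\circ$ is the entrywise product. Polynomials have complex coefficients. The *weight* of a vector is its number of nonzero entries.

## II. Steering Vectors and Patterns of an Arbitrary Array

### A. General model

An array is a finite set $\Omega\subset\mathbb Z^d$ with $N=|\Omega|$. Up to normalization, its steering vector is
$$r(f)=(\chi_n(f))_{n\in\Omega},\qquad \chi_n(f)=\exp(2\pi\sqrt{-1}\,n\cdot f),\quad f\in\mathbb T^d .$$
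For a finite set $\Sigma\subset\mathbb Z^d$, let $V_\Sigma$ be the span of the functions $\chi_n$, $n\in\Sigma$. A *uniform array* is a box with $n_1\times\dots\times n_d$ antennas.

### B. Repeated patterns

A *pattern* is a finite set $E\subset\mathbb Z^d$ containing $0$. Put
$$\Omega_E=\{n:n+E\subseteq\Omega\},\qquad N_E=|\Omega_E|,\qquad \pi_E(f)=(\chi_e(f))_{e\in E}.$$
Thus $N_E$ counts the possibly overlapping copies of $E$ in the array. A *doublet* $\{0,e\}$ sees $e\cdot f$ modulo one. The *corner* $\Delta=\{0,e_1,\dots,e_d\}$ sees all of $f$.

## III. Gridless Parameter Extraction with Arbitrary Amplitudes

### A. Problem statement and previous results

A *scene* $(F,u)$ consists of a finite set $F\subset\mathbb T^d$ and nonzero complex amplitudes $(u_f)_{f\in F}$. Its snapshot is
$$y=\sum_{f\in F}u_f\,r(f).$$
A collection $\mathcal F$ of finite frequency sets is *full* if, for every $k$, a set of $k$ independent uniform frequencies belongs to $\mathcal F$ almost surely. This expresses Assumption 1 of [1].

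**Definition 1.** $K^*(\Omega)$ is the largest $K$ for which some full collection $\mathcal F$ has the following property. Distinct scenes with at most $K$ sources, and with frequency sets in $\mathcal F$, have distinct snapshots.

Equivalently, some estimator is exact for all amplitudes and almost every set of at most $K^*$ frequencies.

**Definition 2.** $K_{\ell_0}(\Omega)$ is the largest $K$ for which some full collection $\mathcal F$ has the following property. Each scene $(F,u)$ with $F\in\mathcal F$ and $|F|\le K$ is the only scene with at most $|F|$ sources that produces its snapshot.

In Definition 2 the competing frequencies are unrestricted, so $K_{\ell_0}\le K^*$. This definition describes exact recovery by atomic $\ell_0$ minimization. That problem can be posed as Toeplitz rank minimization on a virtual array whose sides all exceed $K$ [14].

For uniform arrays with sides at least four, [3] gives
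$$K_{\ell_0}\ge\lfloor n_1/2\rfloor\prod_{a\ge2}\lceil n_a/2\rceil .$$

### B. Main results on recovery conditions

**Theorem 1.** *Let $\Omega$ be any array and $E$ a pattern with $N_E\ge(d+2)K$. There is a full collection $\mathcal F$ with the following property. If two scenes with at most $K$ sources and frequency sets $F,G\in\mathcal F$ have the same snapshot, then $\pi_E(F)=\pi_E(G)$. In particular, every array satisfies*
$$K^*(\Omega)\ge\Big\lfloor \frac{N_\Delta}{d+2}\Big\rfloor .$$

*Proof:* See Appendix B.

Hollow arrays may have few corners but many doublets. For them, the coordinates found along different axes must also be paired.

**Corollary 1.** *Let $d\ge2$ and $N_{\{0,e_a\}}\ge(d+2)K$ for every $a$. Suppose that every nonzero polynomial of the form $c\,x_ax_b+(\text{affine})$, $a\ne b$, is nonzero at $(d+2)K$ or more antennas. Then $K^*(\Omega)\ge K$.*

*Proof:* See Appendix B.

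The factor $d+2$ cannot be lowered.

**Theorem 2.** *Let $d\ge2$ and $(l_1,\dots,l_d)=(2,3,\dots,d,d+2)$. A uniform array satisfies*
$$\Big\lfloor\frac1{d+2}\prod_a(n_a-1)\Big\rfloor\le K^*<d!\prod_a\Big\lceil\frac{n_a+1}{l_a}\Big\rceil\le\frac1{d+2}\prod_a(n_a+l_a).$$
*Hence $K^*=\dfrac{N}{d+2}\big(1+O_d(1/\min_a n_a)\big)$.*

*Proof:* See Appendix C.

**Remark 1.** The constant has a simple interpretation. With real amplitudes, a centered uniform array supplies $N$ real measurements. An adversary who knows $F$ controls $K$ amplitudes and the $(d+1)K$ parameters of a competing scene. In particular, Conjecture 1 of [1] fails as a statement about all amplitudes, even for planar arrays. The restriction $d\ge2$ is needed, since a uniform linear array resolves $\lfloor N/2\rfloor$ sources.

For $d=2$, Theorem 2 and [3] also give $K_{\ell_0}\sim N/4$. The next result treats higher dimensions.

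**Theorem 3.** *Let $d\ge3$ and let $\Omega$ be any array. Suppose that every nonzero polynomial of degree at most two is nonzero at $(d+1)(3K+d)/2$ or more points of $\Omega_\Delta$. Then $K_{\ell_0}(\Omega)\ge K$. Consequently, for uniform arrays with $\min_a n_a\to\infty$,*
$$(1-o(1))\frac{2N}{3(d+1)}\le K_{\ell_0}\le(1+o(1))\frac N{d+2}.$$

*Proof:* See Appendix D.

The last result requires no repeated pattern. The polynomial $q$ allows the antennas to lie on a surface, such as a cylinder.

**Theorem 4.** *Let $\Omega\subset\mathbb Z^3$. Let $q$ be either zero or a polynomial of degree at least two that vanishes on $\Omega$. Suppose that at least $D$ antennas lie outside*

1. *each coset of each proper subgroup of $\mathbb Z^3$, and*
2. *the zero set of each polynomial of degree at most four that is not a multiple of $q$.*

*Then $K^*(\Omega)\ge\lfloor D/42\rfloor$.*

*Proof:* See Appendix E.

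**Remark 2.** Theorem 2 of [1] asserts that $O(K\log(K/\epsilon))$ antennas suffice with probability $1-\epsilon$, whatever the geometry. For arbitrary amplitudes, some geometric hypothesis is necessary. If $\Omega$ lies on the three coordinate axes, the frequency sets $\{(a,b,c),(a',b',c')\}$ and $\{(a',b,c),(a,b',c')\}$ give the same snapshot with unit amplitudes. Then $K^*\le1$ for every $N$. Theorem 4 supplies a sufficient hypothesis and removes the logarithm.

## IV. Application Scenarios

*1) Solid cube.* Table I compares the bounds for an $n\times n\times n$ array.

**Table I.** Number of sources for a solid cube.

| Statement | Leading term | $n=50$ |
|---|---|---|
| Corollary 1 of [1] | $3n/2$ | 74 |
| Guarantee of [3] | $N/8$ | 15,625 |
| Theorem 3, lower bound on $K_{\ell_0}$ | $N/6$ | 18,806 |
| Theorem 2, lower bound on $K^*$ | $N/5$ | 23,529 |
| Theorem 2, upper bound on $K^*$ | $N/5$ | 29,171 |
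| Conjecture 1 of [1] | $N/2$ | 62,499 |

*2) Hollow cube.* Keep only the faces of the cube, as in [1], with $n\ge4$. Each axis has $4(n-1)^2$ doublets. A polynomial as in Corollary 1 vanishes identically on at most two face planes. It has degree at most one in each variable, so it is nonzero at $(n-3)^2$ or more interior points of every other face. Hence $K^*\ge\lfloor4(n-3)^2/5\rfloor$.

*3) Elongated array.* The design proposed in [1] has size $2\times2\times2K$. On a $2\times2\times n$ array, Theorem 1 determines the longitudinal frequencies once $4(n-1)\ge5K$. They are almost surely distinct, and $K\le n$. Vandermonde inversion then gives the $2\times2$ response of each source, and hence its remaining parameters. A length of $\lceil5K/4\rceil+1$ therefore suffices for resolvability.

## V. Conclusions

When amplitudes may depend on the frequencies, a large uniform array of dimension $d\ge2$ needs asymptotically exactly $d+2$ antennas per source. The achievability argument uses only repeated patterns, so it extends to hollow and irregular deployments.

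These are noiseless identifiability results in the frequency model of [1]. They provide neither noise bounds nor a polynomial-time estimator. We have not determined whether atomic $\ell_0$ minimization itself reaches $N/(d+2)$ for $d\ge3$. In three dimensions its threshold lies asymptotically between $N/6$ and $N/5$.

## Appendix A: Preliminary Lemmas

We identify a polynomial $P$ with its vector of values on the array. Pairing $P\circ r(f)$ with the coefficients of $H\in V_\Omega$ gives $P\big(\nabla/(2\pi\sqrt{-1})\big)H(f)$. The following standard degeneration argument therefore shows when conditions on derivatives are independent.

**Lemma 1.** *Let $\mathcal P_1,\dots,\mathcal P_k\subseteq\mathbb C^\Omega$ be subspaces whose nonzero vectors all have weight at least $\sum_i\dim\mathcal P_i$. Then the sum $\sum_i\mathcal P_i\circ r(f_i)$ is direct for almost every $(f_1,\dots,f_k)$.*

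*Proof:* The relevant minors are trigonometric polynomials, so one good tuple suffices. By induction, it is enough to find $f$ with $L\cap(\mathcal P\circ r(f))=0$ whenever the nonzero vectors of $\mathcal P$ have weight greater than $\dim L$.

Choose $\omega\in\mathbb Z^d$ such that the numbers $\omega\cdot n$, $n\in\Omega$, are distinct, and put $D_t=\operatorname{diag}(t^{\omega\cdot n})$. An echelon basis of $L$ shows that, as $t\to0$, the space $D_tL$ tends to a coordinate subspace of dimension $\dim L$. This limit meets $\mathcal P$ trivially. Hence some minor certifying $D_tL\cap\mathcal P=0$ is a nonzero Laurent polynomial in $t$. It is nonzero at some $t=\exp(-2\pi\sqrt{-1}\,s)$ with $s$ real. Take $f=s\omega$. ∎

Let $k\ge1$, $m\ge0$, $I=\{1,\dots,k\}$ and $J=\{k+1,\dots,k+m\}$. A *relation* consists of distinct frequencies $p_i$ and nonzero coefficients $w_i$ with
$$\sum_{i\in I\cup J}w_i\,r(p_i)=0. \tag{1}$$
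A *family* is a smooth manifold $Z$ that smoothly parametrizes relations, subject to two conditions:

- **(a)** The map $p_I:Z\to(\mathbb T^d)^k$ is a submersion.
- **(b)** At each point and for each $\xi\in\mathbb R^d$, some tangent vector $\tau$ has $dp_i(\tau)=\xi$ for all $i\in I\cup J$.

The family is *two-sided* if $p_J$ is also a submersion. Nonempty open subsets of $Z$ inherit these properties. By (a), any property of almost every $k$-tuple of frequencies holds for $p_I$ somewhere on each such subset.

Suppose that distinct scenes $(F,u)$ and $(G,v)$ have the same snapshot, and subtract them. Let $I$ index the points of $F$ with nonzero net coefficient, and let $J$ index $G\setminus F$. Then $k\ge|F\setminus G|$. In particular, if $|G|\le|F|$, then $m\le k$ and $k\ge1$.

**Lemma 2.** *There is a full collection $\mathcal F$ such that every relation obtained in this way with $F\in\mathcal F$ and $k\ge1$ belongs to a family. If also $G\in\mathcal F$, it belongs to a two-sided family.*

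*Proof:* View $\mathbb T$ as the unit circle. For fixed $k,m$, the relations with $p_1=0$ form a semialgebraic set, which is a finite union of smooth manifolds $Z'$ [15]. A common translation of the frequencies preserves (1). Hence the manifolds $\mathbb T^d\times Z'$ parametrize all relations and satisfy (b).

By Sard's theorem, the critical values of $p_I$ and $p_J$ on these manifolds form null sets. Let $\mathcal F$ consist of the sets none of whose ordered subsets is such a critical value, for any $k,m$. This collection is full. The required maps are submersions at the given relation, and hence near it. ∎

At a point of a family, let $T$ be the complexified tangent space. By (b), each $dp_i:T\to\mathbb C^d$ is onto. Its components span a $d$-dimensional space $\Lambda_i\subseteq T^*$. The spaces $\Lambda_i$, $i\in I$, are independent. In a two-sided family, so are the spaces $\Lambda_j$, $j\in J$.

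Given a subarray $\Sigma\subseteq\Omega$, let $U_s\subseteq V_\Sigma$ consist of the functions whose derivatives of order less than $s$ vanish at all $k+m$ frequencies.

**Lemma 3.** *At every point of a family,*
$$\operatorname{codim}U_2\le k+(d+1)m-1. \tag{2}$$
*Moreover, every $H\in U_s$ satisfies the following identity of forms on $T$:*
$$\sum_{i\in I\cup J}w_i\,\nabla^sH(p_i)[dp_i,\dots,dp_i]=0. \tag{3}$$

*Proof:* For fixed $H\in V_\Sigma$, the function $\sum_iw_iH(p_i)$ vanishes identically on $Z$. If $H\in U_s$, its Taylor term of degree $s$ gives (3).

For (2), require $H$ and $\nabla H$ to vanish at the points indexed by $J$, and require $H$ to vanish at $p_2,\dots,p_k$. Then (1) gives $H(p_1)=0$. The case $s=1$ of (3) gives $\sum_{i\in I}w_i\nabla H(p_i)\cdot dp_i=0$. By (a), all these gradients vanish, so $H\in U_2$. ∎

For $H\in U_2$, put $q_i=w_i\nabla^2H(p_i)[dp_i,dp_i]$. We also view $q_i$ as a linear map $T\to\Lambda_i$. Then $q_i\tau=0$ exactly when $\nabla^2H(p_i)\,dp_i(\tau)=0$.

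Now take $\Sigma=\Omega_E$ and $\varphi\in V_E$. The product $\varphi H$ lies in $V_\Omega$ and vanishes with its gradient at each $p_i$. Its Hessian there is $\varphi(p_i)\nabla^2H(p_i)$. Applying (3) to $\varphi H$ gives the key identity
$$\sum_{i\in I}\varphi(p_i)q_i=-\sum_{j\in J}\varphi(p_j)q_j\qquad(H\in U_2,\ \varphi\in V_E). \tag{4}$$

## Appendix B: Proof of Theorem 1 and Corollary 1

**Lemma 4.** *Consider a two-sided family with $k+(d+1)m\le N_E$. At every point, each $\pi_E(p_i)$ with $i\in I$ equals some $\pi_E(p_j)$ with $j\in J$.*

*Proof:* Suppose that $\pi_E(p_1)$ differs from all $\pi_E(p_j)$, $j\in J$, at some point. Take $\Sigma=\Omega_E$. Shrink $Z$ so that this holds everywhere and $\dim U_2$ is constant.

*Step 1: $q_1=0$ for every $H\in U_2$.* A generic combination $\varphi$ of the functions $\chi_e-\chi_e(p_1)$, $e\in E$, vanishes at $p_1$ and at no $p_j$ with $j\in J$. Ranks add on each side of (4), because the corresponding spaces $\Lambda_i$ are independent. Using the constant function $1$ and then $\varphi$, we obtain
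$$\sum_{i\in I}\operatorname{rank}q_i=\sum_{j\in J}\operatorname{rank}q_j=\sum_{i\in I:\ \varphi(p_i)\ne0}\operatorname{rank}q_i .$$
Hence $q_1=0$.

*Step 2: $U_2$ is constant along paths that fix $p_2,\dots,p_k$.* Let $\tau$ be the velocity of such a path. For every $H\in U_2$, Step 1 gives $q_i\tau=0$ for all $i\in I$. By (4) and independence, $q_j\tau=0$ for all $j\in J$ as well. Thus $\nabla^2H(p_i)\dot p_i=0$ at all $k+m$ frequencies.

Let $H_t$ be a smooth section of $U_2$ along the path. Differentiating $H_t(p_i)=0$ and $\nabla H_t(p_i)=0$ shows that $\dot H_t\in U_2$. A smoothly moving subspace that contains the derivatives of all its sections is constant.

*Step 3.* By (a), such paths from a given point reach an open set of values of $p_1$. Every $H\in U_2$ vanishes on this open set, so $U_2=0$. Now (2) gives $N_E\le k+(d+1)m-1$, a contradiction. ∎

*Proof of Theorem 1:* Take $\mathcal F$ from Lemma 2. Suppose $f\in F$ has $\pi_E(f)\notin\pi_E(G)$. Then $f\notin G$, so $f$ is indexed by $I$ in the difference of the scenes. Since $k,m\le K$, this contradicts Lemma 4. By symmetry, $\pi_E(F)=\pi_E(G)$.

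For $E=\Delta$, this means $F=G$. By Lemma 1, almost every set of at most $N$ steering vectors is independent. After restricting $\mathcal F$ accordingly, the amplitudes agree too. ∎

*Proof of Corollary 1:* Otherwise there is a two-sided family with $m\le k\le K$. By Lemma 4, coordinate $a$ of each $p_i$, $i\in I$, equals coordinate $a$ of some $p_{j(i,a)}$ with $j(i,a)\in J$. The finitely many possible assignments cover $Z$ by closed sets, so one assignment holds on an open subset.

There, the $kd$ forms $dp_{i,a}$, $i\in I$, are independent. Hence $i\mapsto j(i,a)$ is injective, and therefore bijective, for each $a$. Since $p_i$ differs from every $p_j$, there are coordinates $a\ne b$ with $j(i,a)\ne j(i,b)$.

Take $\Sigma=\Omega$ and $H\in U_2$. In (3), the monomial $dp_{i,a}\,dp_{i,b}$ occurs only in $q_i$. Therefore $\partial_a\partial_bH(p_i)=0$. Apply Lemma 1 with $\mathcal P_i=\operatorname{span}(1,x_1,\dots,x_d,x_ax_b)$. At a suitable point it gives $\operatorname{codim}U_2\ge(d+2)k$, contradicting (2). ∎

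## Appendix C: Proof of Theorem 2

The lower bound is Theorem 1, and the last inequality follows from $\prod_al_a=(d+2)\,d!$. For the upper bound, we construct one ambiguity and show that either frequency set can be perturbed freely.

Put $A=d!$ and $B=\prod_a\{0,\dots,l_a-1\}$, so that $|B|=(d+2)A$.

*Step 1: interpolation on $B$.* We claim that, for generic $\theta_1,\dots,\theta_{2A}$, a function in $V_B$ is determined by its values at all these points and its gradients at the first $A$.

First consider the $t$-dimensional box $B_t$ with sides $2,3,\dots,t+1$. We show by induction that values and gradients at $t!$ suitable, hence generic, points determine $H\in V_{B_t}$. The case $t=1$ is clear.

For $t>1$, place $(t-1)!$ generic points in each of $t$ distinct hyperplanes $\chi_{e_t}=\zeta_s$. Suppose that $H$ and $\nabla H$ vanish at all of them. By induction, $H$ vanishes on these hyperplanes, so
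$$H=H'\prod_{s=1}^t(\chi_{e_t}-\zeta_s),\qquad H'\in V_{B_{t-1}}.$$
The derivative in the last coordinate makes $H'$ vanish at $t!=\dim V_{B_{t-1}}$ generic points. Hence $H'=0$.

Since $B_d\subset B$, values and gradients at $A$ generic points impose $(d+1)A$ independent conditions on $V_B$. Each of the $A$ remaining generic points lowers the dimension of the solution space by one. This proves the claim, which also holds with the two halves exchanged.

*Step 2: one real ambiguity.* Let $m_a=\lceil(n_a+1)/l_a\rceil$, $M=\operatorname{diag}(m_a)$ and $K=A\det M$. Ambiguities pass to subarrays, so we may enlarge the array to $\prod_a\{0,\dots,l_am_a-2\}$.

Center this array at the origin and take frequencies in $\mathbb R^d$. Centering may introduce half-integer positions, but it only multiplies each steering vector by a phase.

Partition the array into classes modulo $M\mathbb Z^d$. Each class is a translate of a subset of $MB$. Let $C$ be the class whose coordinates were congruent to $-1$ modulo $m_a$ before centering. It is symmetric about the origin, and since $d\ge2$,
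$$|C|=\prod_a(l_a-1)=(d-1)!\,(d+1)<2A .$$

Put $g_i=M^{-1}\theta_i$. The restrictions of the $2A$ vectors $r(g_i)$ to $C$ are conjugate symmetric, so they lie in a real space of dimension $|C|$. Generically, any $|C|$ of them are independent. They therefore satisfy a real linear relation with all coefficients $\alpha_i$ nonzero.

Fix $\nu\in C$. For $s\in\prod_a\{0,\dots,m_a-1\}$, set
$$p_{i,s}=g_i+M^{-1}s,\qquad \varepsilon_s=\chi_{-\nu}(M^{-1}s).$$
Both $\nu$ and $-\nu$ lie in $C$, so $2\nu\in M\mathbb Z^d$ and $\varepsilon_s=\pm1$. The vector $\sum_s\varepsilon_sr(p_{i,s})$ equals $(\det M)\,r(g_i)$ on $C$ and zero elsewhere. Thus
$$\sum_{i,s}\alpha_i\varepsilon_s\,r(p_{i,s})=0 .$$
Generically, these $2K$ frequencies are distinct modulo $\mathbb Z^d$. Let $F$ consist of those with $i\le A$, and let $G$ consist of the others.

*Step 3: perturbation.* For real coefficients $w$, consider
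$$\Psi(F,G,w)=\sum_{p\in F\cup G}w_p\,r(p).$$
It takes values in the real $N$-dimensional space $\mathcal H$ of conjugate symmetric vectors. At the zero just constructed, the image of its differential in $(F,w)$ is spanned by all the vectors $r(p)$ and by the vectors $\partial_ar(p)$ with $p\in F$.

Apply a discrete Fourier transform in $s$. It shows that the complex span of these vectors contains the restriction to each class, extended by zero, of every $r(g_i)$ and of every $\partial_ar(g_i)$ with $i\le A$. By Step 1, this complex span is $\mathbb C^N$. The real span is therefore $\mathcal H$.

By the implicit function theorem, $\Psi^{-1}(0)$ is locally a manifold on which projection to $G$ is a submersion. Exchanging the two halves shows that projection to $F$ is also a submersion. Preimages of null sets under submersions are null. Hence, for every full collection, some nearby zero of $\Psi$ has both frequency sets in that collection. This gives two distinct $K$-source scenes with the same snapshot, so $K^*<K$. ∎

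## Appendix D: Proof of Theorem 3

If the conclusion fails, Lemma 2 gives a family with $m\le k\le K$, not necessarily two-sided. Take $\Sigma=\Omega_\Delta$ and $s=\lceil k/d\rceil$. Since
$$(d+1)k+s\,\frac{d(d+1)}2\le\frac{(d+1)(3K+d)}2,$$
Lemma 1 provides a point of the family with the following property.

**(P)** For every $S\subseteq I$ of size $s$, the values and gradients at the points of $I$, together with the Hessians at the points of $S$, impose independent conditions on $V_\Sigma$.

We work at this point. Define
$$C=\Big\{\beta\in(\mathbb C^d)^J:\ \sum_{j\in J}\beta_j\cdot dp_j=0\Big\},\qquad c=\dim C=dm-\operatorname{rank}dp_J .$$
The number $c$ measures how far the family is from being two-sided.

*Step 1: $(d+1)c/2<k$.* For $i\in I$, let $B_i=dp_i(\ker dp_J)$ and $b_i=\dim B_i$. By (a),
$$\sum_ib_i\ge dk-\operatorname{rank}dp_J\ge c .$$
For $H\in U_2$ and $\tau\in\ker dp_J$, identity (4) gives $\sum_{i\in I}q_i\tau=0$. Hence $\nabla^2H(p_i)B_i=0$ for each $i\in I$.

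This imposes $t_i=b_i(2d+1-b_i)/2$ independent conditions on the symmetric matrix $\nabla^2H(p_i)$. We have $t_i\ge(d+1)b_i/2$, and every nonzero $t_i$ is at least $d$.

If $\sum_it_i\ge k$, then some set $S$ of size $s$ already has $\sum_{i\in S}t_i\ge k$. Property (P) then gives $\operatorname{codim}U_2\ge(d+2)k$, contradicting (2). Therefore $(d+1)c/2\le\sum_it_i<k$.

*Step 2: $\dim(U_2/U_3)\le(d+1)c/2$.* For $i\in I$, choose $\varphi_i\in V_\Delta$ that vanishes at $p_i$ and at no $p_j$ with $j\in J$. Let $T_i$ consist of the tangent vectors with $dp_{i'}=0$ for all $i'\in I\setminus\{i\}$. By (a), the spaces $T_i$ span $T$.

Let $X\subseteq(\mathbb C^d)^J$ be spanned by the vectors
$$\big(\varphi_i(p_j)\,dp_j(\tau)\big)_{j\in J},\qquad i\in I,\ \tau\in T_i .$$
Since each $dp_j$ is onto, $X$ projects onto every factor $\mathbb C^d$.

For $H\in U_2$, put $M_j=w_j\nabla^2H(p_j)$. With $\varphi=\varphi_i$, the left side of (4) annihilates $T_i$. Consequently,
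$$(M_jx_j)_{j\in J}\in C\qquad\text{for all }x\in X. \tag{5}$$

Choose generic $x^1,\dots,x^d\in X$. Their components form a basis in every factor. Represent $\beta\in(\mathbb C^d)^J$ by the $d$ blocks $\beta^b=(\beta_j\cdot x^b_j)_j\in\mathbb C^J$, and put
$$Q^{ab}=\big((x_j^a)^{\top}M_jx_j^b\big)_j .$$
Then $Q$ is a symmetric $d\times d$ matrix with entries in $\mathbb C^J$. By (5), each row of $Q$ belongs to $C$. If $Q=0$, the Hessians at the points of $J$ vanish, and (4) gives $H\in U_3$. It remains to bound the dimension of the space of such matrices $Q$.

By genericity, the subspace of $C$ on which $a$ prescribed blocks vanish has a dimension $\gamma_a$ that depends only on $a$. The dimension formula for an intersection gives $\gamma_{a-1}+\gamma_{a+1}\ge2\gamma_a$. Since $\gamma_0=c$ and $\gamma_d=0$, it follows that $\gamma_a\le c(1-a/d)$.

If the first $a$ rows of $Q$ vanish, symmetry makes the first $a$ blocks of the next row vanish. Hence
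$$\dim(U_2/U_3)\le\sum_{a=0}^{d-1}\gamma_a\le\frac{(d+1)c}2 .$$

*Step 3.* Steps 1 and 2, with (2), give $\operatorname{codim}U_3<(d+3)k$. But (P) and $d\ge3$ give
$$\operatorname{codim}U_3\ge(d+1)k+s\,\frac{d(d+1)}2\ge\frac{3(d+1)k}2\ge(d+3)k,$$
a contradiction.

For a uniform array, the Schwartz–Zippel bound shows that a nonzero quadratic vanishes on at most a fraction $2/(\min_an_a-1)$ of $\Omega_\Delta$. This gives the asymptotic lower bound. The upper bound follows from Theorem 2. ∎

## Appendix E: Proof of Theorem 4

If the conclusion fails, there is a two-sided family with $m\le k\le D/42$. Take $\Sigma=\Omega$. Shrink $Z$ so that it is connected and all dimensions $\dim(\Lambda_i\cap\Lambda_j)$ are constant.

Let $\mathcal A_s\subseteq\mathbb C^\Omega$ consist of the polynomials of degree at most $s$, restricted to the array. Put $h_s=\dim\mathcal A_s-\dim\mathcal A_{s-1}$. By hypothesis 2, a polynomial of degree at most four vanishes on $\Omega$ exactly when it is a multiple of $q$. Thus $h_3\ge7$, and
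$$h:=\dim\mathcal A_3=4+h_2+h_3\le20 .$$

Call $i\in I$ *paired* if $\Lambda_i=\Lambda_j$ for some $j\in J$. Then $dp_j=L\,dp_i$ for a matrix $L$, which is the identity by (b). Hence $g_i=p_j-p_i$ is a nonzero constant on $Z$. Let $\kappa$ be the number of paired indices. We bound $\operatorname{codim}U_4$ in two incompatible ways.

*Step 1: upper bound.* Let $H\in U_s$. If its derivatives of order $s$ vanish at the points of $I$, then (3) and independence show that they also vanish at the points of $J$. For $s=2,3$, each point of $I$ therefore contributes at most $h_s$ to $\dim(U_s/U_{s+1})$.

We improve this bound at unpaired points when $s=3$. Let $c_i$ be the terms of (3), viewed as symmetric trilinear forms, and put $c=\sum_{i\in I}c_i=-\sum_{j\in J}c_j$. We claim that
$$c_i\in\bigoplus_{j\in J}\operatorname{Sym}^3(\Lambda_i\cap\Lambda_j)\qquad(i\in I). \tag{6}$$

Write $\ker c=\{\tau:c(\tau,\cdot,\cdot)=0\}$ and $\Lambda_i'=(\ker c_i)^\perp\subseteq\Lambda_i$. Independence gives
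$$(\ker c)^\perp=\bigoplus_{i\in I}\Lambda_i'=\bigoplus_{j\in J}\Lambda_j'.$$
Let $\Pi_i$ and $\Pi_j$ be the dual projections on $T/\ker c$. Each can be moved freely between the arguments of $c$. Therefore
$$c(\Pi_i\Pi_jx,y,z)=c(x,\Pi_iy,\Pi_jz)=c(\Pi_j\Pi_ix,y,z),$$
so the projections commute. It follows that
$$c_i(x,y,z)=\sum_{j\in J}c(\Pi_i\Pi_jx,\Pi_i\Pi_jy,\Pi_i\Pi_jz),$$
which proves (6).

For unpaired $i$, the dimensions of the spaces $\Lambda_i\cap\Lambda_j$ are each at most two and sum to at most three. The space in (6) thus has dimension at most $4+1<h_3$. Together with (2), this gives
$$\operatorname{codim}U_4\le(5k-1)+h_2k+h_3k-(k-\kappa)=hk+\kappa-1. \tag{7}$$

*Step 2: lower bound.* For paired $i$, let $\psi=r(g_i)$. We claim that, for some $Q\in\mathcal A_3$, the vector $Q\circ\psi$ differs from every member of $\mathcal A_3$ in at least $D/2$ entries.

Suppose not. Then $\psi$ agrees with a polynomial $P$ of degree $s\le3$ at all but fewer than $D/2$ antennas. Choose $P$ of least degree in its class modulo $q$. The level sets of $n\mapsto\chi_n(g_i)$ are cosets of a proper subgroup, so hypothesis 1 forces $s\ge1$.

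For a generic linear form $\ell$, the vector $\ell^{4-s}\circ\psi$ likewise agrees with a polynomial $P'$ of degree at most three at all but fewer than $D/2$ antennas. The quartic $\ell^{4-s}P-P'$ then has weight less than $D$, so it is a multiple of $q$. In particular $q\ne0$. Since $\ell$ is generic, the leading form of $q$ divides that of $P$. This contradicts the minimality of $s$ and proves the claim.

Put $\mathcal P_i=\mathcal A_3\oplus\mathbb C(Q\circ\psi)$ for paired $i$, and $\mathcal P_i=\mathcal A_3$ otherwise. All nonzero vectors of these spaces have weight at least $D/2\ge21k\ge\sum_i\dim\mathcal P_i$.

Each space $\mathcal P_i\circ r(p_i)$ annihilates $U_4$, because $Q\circ\psi\circ r(p_i)=Q\circ r(p_j)$ for a paired index. At a suitable point of $Z$, Lemma 1 therefore gives $\operatorname{codim}U_4\ge hk+\kappa$. This contradicts (7). ∎
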